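\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb R}
\newcommand{\by}{\bar y}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\Rot}{\operatorname{Rot}}

\title{\bf Sharp step-size conditions for an inexact primal-dual method with correction step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Fang, Hu and Chen proved that an inexact primal-dual method with correction step converges if its step sizes are nondecreasing and their normalized product stays below $1$. We remove monotonicity without assuming bounded variation in its place. For step sizes with small relative increments, the method converges weakly in Hilbert space, with ergodic rate $O(1/N)$, under two conditions: the normalized product stays below $4/3$, and the accumulated primal and dual step sizes, suitably weighted, differ by less than half a step. Both constants are optimal, already in finite dimension. We also require less accuracy of the predictor. Under a standard qualification condition, we improve the rate for errors of order $k^{-2\alpha-1}$, $0<\alpha<1/2$, from $O(N^{-2\alpha})$ to $O(N^{-\alpha-1/2})$, and this exponent is optimal.

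\medskip
\noindent{\bf Key Words.} primal-dual method, prediction and correction, inexact proximal operators, variable step sizes, convergence rate

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces and $A:X\to Y$ a bounded linear operator. For proper lower semicontinuous (l.s.c.) convex functions $f$ and $g$, we study
\begin{equation}\label{P}
\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\ip{Ax}{y}-g(y).
\end{equation}
We assume that \eqref{P} has a saddle point, that is, a pair $(x^*,y^*)\in\dom f\times\dom g$ with
\begin{equation}\label{saddle}
L(x^*,y)\le L^*:=L(x^*,y^*)\le L(x,y^*)\qquad\text{for all }x,y.
\end{equation}
The associated primal problem is to minimize $f(x)+g^*(Ax)$. Total variation deblurring is a standard example.

Chambolle and Pock \cite{CP} solved \eqref{P} with constant primal and dual step sizes $\lambda,\tau$ satisfying $\tau\lambda\|A\|^2<1$. For their method the sharp bound is now known to be $4/3$ \cite{HMXY,LY,BUG}. Another family of methods predicts the dual variable, updates the primal variable, and then corrects the prediction. It goes back to Chen and Teboulle \cite{CT} and Tseng \cite{Ts}, who use one varying step size for both variables. Versions with two constant step sizes, under the bound $1$, appear in \cite{CHZ,Xie,HWY}.

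Rasch and Chambolle \cite{RC}, building on \cite{SRB}, analyzed primal-dual methods with inexact proximal steps. Fang, Hu and Chen \cite{FHC} did so for the prediction-correction method, and theirs is the work closest to this paper. Their Theorem 3.1 gives convergence in finite dimension for nondecreasing bounded $\tau_k,\lambda_k$ with $\sup_k\tau_k\lambda_k\|K\|^2<1$. Here $\|K\|$ is the norm of the coupling in the metrics of the method. Their Theorem 3.2 gives ergodic rates for polynomially decaying errors.

Monotonicity is assumed because the natural Lyapunov function depends on the ratio $\tau_k/\lambda_k$. For related methods it has been relaxed to summability of the changes in the step sizes or metrics; see \cite{CV,CDEST} for primal-dual methods and \cite{LMN,ABDT} for Douglas--Rachford splitting. For step sizes in a compact subset of $(0,\infty)$, such conditions amount to bounded variation.

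In this paper we control the accumulated step sizes instead of their changes. Given a reference ratio $\rho_k$ of bounded variation, consider the \emph{lag}
\[
c_k=c_0+\sum_{i=1}^k(\tau_i-\rho_i\lambda_i).
\]
Our results are the following.
\begin{itemize}
\item The method of \cite{FHC} converges if $\tau_k\lambda_k\|K\|^2\le\kappa<4/3$, $|c_k|\le\theta\tau_k$ with $\theta<1/2$, and the relative increments of the step sizes are eventually at most some $\eta(\kappa,\theta)>0$ (Theorem \ref{main}). The ratio may have infinite variation and need not converge. Theorem 3.1 of \cite{FHC} is contained in the case $\kappa<1$, $\theta=0$.
\item The rates of \cite{FHC} remain valid, and they improve under a qualification condition (Theorem \ref{rates}).
\item Neither $4/3$ nor $1/2$ can be increased, and the condition on increments cannot be deleted (Section \ref{sec:ex}). Moreover, convergence of the step sizes is not a substitute for monotonicity, even in $\R^3$.
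\end{itemize}
To reach $4/3$ we use monotonicity between consecutive iterates, an idea taken from \cite{LY,BUG}. The main new step is Lemma \ref{key}. It shows that, on average, the change of the Lagrangian along the iterates is bounded by the dissipation of the method, with the best constant.

Section \ref{sec:pre} collects the tools. Section \ref{sec:main} proves convergence and the rates, Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $P$ and $S$ be bounded, self-adjoint, strongly positive operators on $X$ and $Y$. From now on $X$ and $Y$ carry the inner products $\ip{\cdot}{P\,\cdot}$ and $\ip{\cdot}{S\,\cdot}$, which we again write as $\ip\cdot\cdot$. The coupling term in \eqref{P} becomes $\ip{Kx}{y}$ with $K=S^{-1}A$. In \cite{FHC}, $P=A^TRA$ with $A$ of full column rank, and the condition $R-\tau\lambda S^{-1}\succ0$ used there implies $\tau\lambda\|K\|^2<1$.

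\begin{definition}[\cite{RC,FHC}]
Let $\varphi$ be proper, l.s.c.\ and convex, let $\tau>0$, $\varepsilon\ge0$, and put $\Phi=\varphi+\frac1{2\tau}\|\cdot-v\|^2$. We write
\[
z\approx_1^\varepsilon\arg\min\Phi\ \text{ if }\ \Phi(z)\le\min\Phi+\varepsilon,
\qquad
z\approx_2^\varepsilon\arg\min\Phi\ \text{ if }\ \tfrac1\tau(v-z)\in\partial_\varepsilon\varphi(z),
\]
where $\partial_\varepsilon\varphi(z)=\{p:\varphi(w)\ge\varphi(z)+\ip p{w-z}-\varepsilon\text{ for all }w\}$.
\end{definition}

By convexity of the quadratic term, type 2 implies type 1. The next lemma is standard; compare \cite{SRB,RC}.

\begin{lemma}\label{type1}
If $z\approx_1^\varepsilon\arg\min\Phi$, then for all $w$,
\[
\tau(\varphi(z)-\varphi(w))\le\ip{z-v}{w-z}+\tau\varepsilon+\sqrt{2\tau\varepsilon}\,\|w-z\|.
\]
\end{lemma}
\begin{proof}
The minimizer $\hat z$ satisfies $\Phi(w)\ge\Phi(\hat z)+\frac1{2\tau}\|w-\hat z\|^2$. Taking $w=z$ gives $\|z-\hat z\|\le\sqrt{2\tau\varepsilon}$. Hence
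$\tau\Phi(w)\ge\tau\Phi(z)-\tau\varepsilon+\frac12\|w-z\|^2-\sqrt{2\tau\varepsilon}\|w-z\|$. Now expand the squares.
\end{proof}

We need a quantitative mean ergodic theorem. Its proof is the classical square function argument; see \cite{JOR}.

\begin{lemma}\label{ergodic}
Let $H$ be a Hilbert space, let $(U\xi)_k=\xi_{k+1}$ on $\ell^2(\mathbb Z;H)$, and put $F_n=\frac1n(U+\dots+U^n)$. For every $\xi$ and every integer $J\ge1$ there is $n\in[2^J,4^J]$ with
$\|(F_n-F_n^*F_n)\xi\|^2\le11J^{-1}\|\xi\|^2$.
\end{lemma}
\begin{proof}
For $|z|=1$ put $w=|1-z|$. The symbol $f_n(z)$ of $F_n$ satisfies $|1-f_n|\le nw$ and $|f_n|\le\min\{1,2/(nw)\}$. So the symbol of $F_n-F_n^*F_n$ has modulus at most $\min\{nw,4/(nw)\}$. The squares of these bounds, summed over all powers $n$ of two, total at most $32/3$. By Parseval's identity, one of $n=2^{J+1},\dots,2^{2J}$ works.
\end{proof}

Two classical facts will also be used.

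\begin{lemma}\label{classical}
\emph{(i) (Opial; \cite[Lemma 2.47]{BC})} Let $\mathcal Z$ be a nonempty subset of a Hilbert space. If $\|z^k-z\|$ converges for every $z\in\mathcal Z$ and all weak sequential cluster points of $\{z^k\}$ lie in $\mathcal Z$, then $z^k$ converges weakly to a point of $\mathcal Z$.

\emph{(ii) (Robinson--Ursescu; see \cite{Z})} Let $\mathcal F$ be a multifunction between Banach spaces with closed convex graph. If $0\in\mathcal F(z_0)$ and $0$ is interior to the range of $\mathcal F$, then $\mathcal F$ maps each ball centered at $z_0$ onto a neighborhood of $0$.
\end{lemma}

\section{Main results}\label{sec:main}

The following is Algorithm 1 of \cite{FHC}, with the step sizes indexed from $1$. There the predictor must be of type 2 and has the same tolerance as the corrector. We allow type 1 and a separate tolerance.

\medskip
\noindent{\bf Algorithm 1.} Choose $x^0\in X$ and $\by^0\in Y$. For $k\ge1$ compute
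\begin{align*}
y^k&\approx_1^{\varepsilon_k}\arg\min_y\ g(y)-\ip{Kx^{k-1}}y+\tfrac1{2\tau_k}\|y-\by^{k-1}\|^2,\\
x^k&\approx_2^{\delta_k}\arg\min_x\ f(x)+\ip{Kx}{y^k}+\tfrac1{2\lambda_k}\|x-x^{k-1}\|^2,\\
\by^k&\approx_1^{\be_k}\arg\min_y\ g(y)-\ip{Kx^k}y+\tfrac1{2\tau_k}\|y-\by^{k-1}\|^2.
\end{align*}

\begin{definition}
The step sizes satisfy $\mathrm S(\kappa,\theta,\eta)$ if they lie in a compact subset of $(0,\infty)$ and there are real sequences $\{c_k\},\{\rho_k\}$, with $\inf\rho_k>0$ and $\sum|\rho_k-\rho_{k-1}|<\infty$, such that for all large $k$
\begin{gather}
\tau_k\lambda_k\|K\|^2\le\kappa,\tag{S1}\\
c_k-c_{k-1}=\tau_k-\rho_k\lambda_k,\qquad|c_k|\le\theta\tau_k,\tag{S2}\\
|\tau_k/\tau_{k-1}-1|\le\eta,\qquad|\lambda_k/\lambda_{k-1}-1|\le\eta.\tag{S3}
\end{gather}
\end{definition}

\begin{remark}\label{classes}
Let the step sizes lie in a compact subset of $(0,\infty)$. If their increments tend to zero, then (S3) holds for every $\eta>0$. Condition (S2) covers the following cases.

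(a) If $\tau_k/\lambda_k$ has bounded variation, take $\rho_k=\tau_k/\lambda_k$ and $c_k=0$. This includes monotone step sizes.

(b) If $\sum(\tau_k-\rho\lambda_k)$ converges for some $\rho>0$, we can take $c_k\to0$, so every $\theta>0$ works. An example is $\lambda_k=\lambda$, $\tau_k=\tau+(-1)^k/\ln k$ for large $k$.

(c) The steps $\lambda_k=\lambda$, $\tau_k=\tau(1+(-1)^ka)$ satisfy (S2) and (S3) for given $\theta,\eta>0$ if $a>0$ is small. Take $\rho_k=\tau/\lambda$ and $c_k=(-1)^ka\tau/2$.

(d) Let $\tau_k/\lambda_k=\rho_k'+w_k$, with $\rho_k'$ of bounded variation and $\sum w_k^2<\infty$. Then every $\theta>0$ works. Put $\omega=\frac\theta4\inf\tau_k$ and cut the large indices into consecutive blocks, closing a block $I$ as soon as $\sum_I\lambda_k|w_k|\ge\omega$. Let $\bar w_k$ be the $\lambda$-weighted mean of $w$ over the block containing $k$, or $0$ if that block never closes. The partial sums of $\lambda_k(w_k-\bar w_k)$ vanish at the ends of blocks and have modulus at most $4\omega$. By Cauchy--Schwarz, $|\bar w_k|\le\omega^{-1}\sum_{i\in I}\lambda_iw_i^2$ for $k\in I$. Hence $\rho_k=\rho_k'+\bar w_k$ has bounded variation and a positive limit.
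\end{remark}

Fix $\kappa<4/3$ and $\theta<1/2$, and assume $\mathrm S(\kappa,\theta,\eta)$. With $\rho=\lim\rho_k$, replacing $(P,\lambda_k,\rho_k)$ by $(\rho P,\rho\lambda_k,\rho_k/\rho)$ changes neither the algorithm nor the condition. So we assume $\rho_k\to1$.

Put $\vartheta_k=c_k/\tau_k$ and $r_k=\rho_k\lambda_k/\tau_k$. For large $k$, (S2) and (S3) give $1-r_k=\vartheta_k-\vartheta_{k-1}+O(\eta)$. Thus $r_k=O(1)$, and then $r_k-r_{k-1}=O(\eta)$, with absolute constants. Averaging over $\lceil\eta^{-1/2}\rceil$ consecutive indices gives $1-r_k=O(\sqrt\eta)$. Consequently, given $\zeta\in(0,1/2]$, if $\eta$ is small in terms of $\zeta$ alone, there is $k_0\ge2$ such that (S1), (S2) and
\begin{equation}\label{slow}
\max\{|\tau_k/\tau_{k-1}-1|,\ |\lambda_k/\tau_k-1|,\ |\rho_k-1|,\ |\vartheta_k-\vartheta_{k-1}|\}\le\zeta
\end{equation}
hold for $k\ge k_0$. We shall choose $\zeta$ in terms of $\kappa$ and $\theta$. We always take it so small that $T_k:=\tau_kK$ satisfies $\|T_k\|^2\le\kappa/(1-\zeta)\le\frac12(\kappa+\frac43)$.

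Below, $C$ depends only on $\kappa$ and $\theta$, and a subscript indicates further dependence. The constant $C'$ may depend on anything except $k$ and $N$. Fix a saddle point and set
\begin{gather*}
d_k=x^k-x^{k-1},\qquad u_k=\by^k-\by^{k-1},\qquad b_k=\by^k-y^k,\qquad t_k=T_kd_k,\\
h_k=L(x^k,\by^k)-L^*,\qquad m_k=L(x^k,\by^k)-L(x^k,y^k),\qquad a_k^2=\|x^k-x^*\|^2+\|\by^k-y^*\|^2,\\
e_k=\tau_k(\varepsilon_k+\delta_k+\be_k),\qquad\Omega_k=\|d_k\|^2+\|u_k\|^2+\zeta^{-2}e_k.
\end{gather*}
Note that $\sqrt{e_k}\le\zeta\sqrt{\Omega_k}$.

Let $x\in\dom f$, $y\in\dom g$ and $\mu,\nu\in\{0,1\}$. The definition of type 2 gives, for $y'=y^k+\mu b_k$,
\begin{equation}\label{X}
L(x,y')-L(x^k,y')\ge-\lambda_k^{-1}\ip{d_k}{x-x^k}+\mu\ip{b_k}{K(x-x^k)}-\delta_k.
\end{equation}
Lemma \ref{type1}, applied to the corrector ($\nu=0$) or the predictor ($\nu=1$), gives for $y''=\by^k-\nu b_k$
\begin{equation}\label{Y}
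\tau_k\big(L(x^k,y)-L(x^k,y'')\big)\le\ip{u_k+\nu(t_k-b_k)}{y-y''}+e_k+\sqrt{2e_k}\,\|y-y''\|.
\end{equation}
For $\nu=0$ we may replace $e_k$ by $\tau_k\be_k$ in \eqref{Y}.

\begin{lemma}\label{basic}
For $k\ge k_0$,
\begin{gather}
\|b_k\|\le\|t_k\|+C\sqrt{e_k},\qquad\tau_k|m_k|\le C\Omega_k,\qquad\tau_k|h_k|\le C(a_k\sqrt{\Omega_k}+\Omega_k),\label{size}\\
\tau_km_k\le\ip{u_k+t_k-b_k}{b_k}+C\zeta\Omega_k,\qquad\ip{b_k-t_k}{b_k}\le C\zeta\Omega_k.\label{mb}
\end{gather}
Let also $l\ge k_0$ with $1\le n:=|k-l|\le1/\zeta$, and let $\Omega_{k,l}$ be the sum of the $\Omega_i$ from $\min\{k,l\}$ to $\max\{k,l\}$. Then
\begin{equation}\label{mono}
\ip{T_k(x^l-x^k)}{y^l-y^k}+\ip{d_l-d_k}{x^l-x^k}\le C_n\zeta\Omega_{k,l},
\end{equation}
and for all $\mu,\nu\in\{0,1\}$,
\begin{align}
\tau_k(h_l-h_k)\ge{}&-\ip{d_k}{x^l-x^k}+\mu\ip{b_k}{T_k(x^l-x^k)}+\ip{u_l+\nu(t_l-b_l)}{\by^l-\by^k}\notag\\
&-C(\Omega_k+\Omega_l)-C_n\zeta\Omega_{k,l}.\label{long}
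\end{align}
\end{lemma}
\begin{proof}
Use \eqref{Y} with $(\nu,y)=(0,y^k)$ and with $(\nu,y)=(1,\by^k)$. This gives
\[
\ip{u_k}{b_k}-e_k-\sqrt{2e_k}\|b_k\|\le\tau_km_k\le\ip{u_k+t_k-b_k}{b_k}+e_k+\sqrt{2e_k}\|b_k\|.
\]
Hence $\ip{b_k-t_k}{b_k}\le2e_k+2\sqrt{2e_k}\|b_k\|$. The bounds on $b_k$ and $m_k$ follow, and so does \eqref{mb}. By \eqref{saddle},
\[
L(x^k,\by^k)-L(x^k,y^*)\le h_k\le L(x^k,\by^k)-L(x^*,\by^k).
\]
So \eqref{X} with $\mu=1$ and \eqref{Y} with $\nu=0$ give the bound on $h_k$.

By \eqref{slow}, the ratios $\tau_k/\tau_l$, $\tau_k/\lambda_k$ and $\tau_k/\lambda_l$ are at most $C$ and differ from $1$ by at most $Cn\zeta$. Add \eqref{X} at index $k$ with $x=x^l$ to \eqref{X} at index $l$ with $x=x^k$, both with $\mu=0$. The left-hand sides sum to $-\ip{K(x^l-x^k)}{y^l-y^k}$. Multiplying by $\tau_k$ gives \eqref{mono}.

Finally, put $y'=y^k+\mu b_k$ and $y''=\by^l-\nu b_l$, and write
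\[
L(x^l,y'')-L(x^k,y')=[L(x^l,y')-L(x^k,y')]+[L(x^l,y'')-L(x^l,y')].
\]
Bound the brackets from below by \eqref{X} at index $k$ and \eqref{Y} at index $l$. The left-hand side equals $h_l-h_k-\nu m_l+(1-\mu)m_k$, and $y''-y'=\by^l-\by^k-\nu b_l+(1-\mu)b_k$. After multiplication by $\tau_k$, these extra terms in $m$ and $b$ contribute at most $C(\Omega_k+\Omega_l)$ by \eqref{size}. This proves \eqref{long}.
\end{proof}

Taking $n=1$ in \eqref{long}, in both orders, shows that
\begin{equation}\label{j}
j_k:=\tau_{k-1}(h_k-h_{k-1})\quad\text{satisfies}\quad|j_k|\le C(\Omega_{k-1}+\Omega_k)\qquad(k>k_0).
\end{equation}
Write $|d|_k^2=\|d\|^2-\frac34\|T_kd\|^2$, which is at least $\|d\|^2/C$. Define
\begin{align*}
q_k&=|d_k|_k^2+\tfrac12|d_k-d_{k-1}|_k^2+\|u_k-b_k+\tfrac12t_k\|^2+2\|b_{k-1}-\tfrac34t_{k-1}+\tfrac14t_k\|^2,\\
s_k&=\tfrac12\|d_k\|^2-\tfrac14\|t_k\|^2+\|t_k-b_k\|^2,\\
V_k&=\tfrac12\big(\rho_k\|x^k-x^*\|^2+\|\by^k-y^*\|^2+s_k\big),\\
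G_k(x,y)&=\tau_k\big(L(x^k,y)-L^*\big)+\rho_k\lambda_k\big(L^*-L(x,y^k)\big).
\end{align*}
The quantities $q_k$, $s_k$ and $G_k^*:=G_k(x^*,y^*)$ are nonnegative. Together with the first bound in \eqref{size}, the definitions give
\begin{equation}\label{coercive}
V_k\ge a_k^2/4,\qquad\Omega_k\le Cq_k+C\zeta^{-2}e_k.
\end{equation}

\begin{lemma}\label{onestep}
For $k>k_0$, $x\in\dom f$ and $y\in\dom g$,
\begin{align}
V_k+G_k(x,y)+\tfrac12q_k\le{}&V_{k-1}+(c_k-c_{k-1})h_k+\rho_k\ip{d_k}{x-x^*}+\ip{u_k}{y-y^*}\notag\\
&+|\rho_k-\rho_{k-1}|a_{k-1}^2+\sqrt{2\tau_k\be_k}\,\|\by^k-y\|+C\zeta(\Omega_{k-1}+\Omega_k).\label{step}
\end{align}
\end{lemma}
\begin{proof}
Multiply \eqref{X} with $\mu=0$ by $-\rho_k\lambda_k$ and add \eqref{Y} with $\nu=0$. By (S2),
\begin{align*}
G_k(x,y)\le{}&(c_k-c_{k-1})h_k+\rho_k\lambda_km_k+\rho_k\ip{d_k}{x-x^k}+\ip{u_k}{y-\by^k}\\
&+\sqrt{2\tau_k\be_k}\,\|\by^k-y\|+Ce_k.
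\end{align*}
We have $2\ip{d_k}{x^*-x^k}=\|x^{k-1}-x^*\|^2-\|x^k-x^*\|^2-\|d_k\|^2$, and likewise for $u_k$. In view of \eqref{slow} and \eqref{size}, it remains to show that
\begin{equation}\label{diss}
\|d_k\|^2+\|u_k\|^2-2\tau_km_k\ge q_k+s_k-s_{k-1}-C\zeta(\Omega_{k-1}+\Omega_k).
\end{equation}
Let $\tilde q_k$ be $q_k$ with $T_k(d_k-d_{k-1})$ replaced by $t_k-t_{k-1}$. Then $|\tilde q_k-q_k|\le C\zeta(\Omega_{k-1}+\Omega_k)$. Expanding the squares verifies the identity
\begin{align*}
\tilde q_k+s_k-s_{k-1}={}&\|d_k\|^2+\|u_k\|^2-2\ip{u_k+t_k-b_k}{b_k}+\ip{b_{k-1}-t_{k-1}}{b_{k-1}}\\
&+\big[\ip{t_k}{u_k-b_k+b_{k-1}}+\ip{d_k-d_{k-1}}{d_k}\big].
\end{align*}
The bracket is the left-hand side of \eqref{mono} with $l=k-1$. So \eqref{mb} and \eqref{mono} give \eqref{diss}.
\end{proof}

The term $(c_k-c_{k-1})h_k$ in \eqref{step} is absent when the ratio has bounded variation. Summation by parts turns it into $-\vartheta_{k-1}j_k$, which must be absorbed by $q_k/2$. The pointwise bound \eqref{j} loses a constant. The next lemma shows that nothing is lost on average.

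\begin{lemma}\label{key}
Let $\omega>0$, let the integer $W$ be large enough in terms of $\omega,\kappa,\theta$, and let $\zeta\le1/W$. Suppose that $k_0\le M<N$, that $\phi:\mathbb Z\to[0,1]$ vanishes outside $[M+W,N-W]$, and that $|\phi_k-\phi_{k-1}|\le2/W$. Then, with $Z=\sum_{k=M}^N\Omega_k$,
\[
\Big|\sum_k\phi_kj_k\Big|\le\sum_k\phi_kq_k+\omega Z.
\]
\end{lemma}
\begin{proof}
Fix an integer $J$ and let $W\ge4^J$. We use $\simeq$, $\lesssim$ and $\gtrsim$ for relations that hold up to an additive error $(CJ^{-1/2}+C_JW^{-1/2})Z$. It suffices to prove the claim up to such an error, since we can choose first $J$ and then $W$ large.

\emph{Step 1: choice of a time scale.} Put $\xi_k=\sqrt{\phi_k}\,(d_k,u_k,b_k,t_k)$, extended by zero, and write $\xi=(\mathbf d,\mathbf u,\mathbf b,\mathbf t)\in\ell^2(\mathbb Z;X\times Y^3)$. By \eqref{size}, $\|\xi\|^2\le CZ$. Choose $n$ by Lemma \ref{ergodic}, and let $F=F_n$ and $F\xi=(\bar{\mathbf d},\bar{\mathbf u},\bar{\mathbf b},\bar{\mathbf t})$. Since $\|U^{-n}F-F^*\|\le2/n$, any two components $\mathbf v,\mathbf w$ of $\xi$ with values in the same space satisfy
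\begin{equation}\label{proj}
\ip{\mathbf v}{F\mathbf w}\simeq\ip{F\mathbf v}{F\mathbf w}\simeq\ip{U^n\mathbf v}{F\mathbf w}.
\end{equation}
For $|k-l|\le n$ we have $|\sqrt{\phi_k}-\sqrt{\phi_l}|\le\sqrt{2n/W}$ and $|\tau_k/\tau_l-1|\le Cn/W$. In the sums below we may therefore shift the indices of $\phi$, $\tau$ and $T$ by up to $n$ places.

\emph{Step 2: relations between the averages.} Take $l=k+n$ in \eqref{long}, multiply by $\phi_k/n$ and sum over $k$. By \eqref{j}, the left-hand side is $\simeq\mathcal J:=\sum\phi_kj_k$. The terms $C(\Omega_k+\Omega_l)$ contribute at most $CZ/n$. Since $x^{k+n}-x^k=d_{k+1}+\dots+d_{k+n}$, and similarly for $\by$, we obtain
\[
\mathcal J\gtrsim-\ip{\mathbf d}{F\mathbf d}+\mu\ip{\mathbf b}{F\mathbf t}+\ip{U^n(\mathbf u+\nu(\mathbf t-\mathbf b))}{F\mathbf u}.
\]
Exchanging $k$ and $l$ in \eqref{long} gives in the same way
\[
\mathcal J\lesssim-\ip{U^n\mathbf d}{F\mathbf d}+\mu\ip{U^n\mathbf b}{F\mathbf t}+\ip{\mathbf u+\nu(\mathbf t-\mathbf b)}{F\mathbf u}.
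\]
By \eqref{proj} the two bounds agree up to the permitted error. Comparing the choices of $\mu$ and $\nu$, we find
\begin{equation}\label{means}
\mathcal J\simeq\|\bar{\mathbf u}\|^2-\|\bar{\mathbf d}\|^2,\qquad\ip{\bar{\mathbf b}}{\bar{\mathbf t}}\simeq0,\qquad\ip{\bar{\mathbf t}-\bar{\mathbf b}}{\bar{\mathbf u}}\simeq0.
\end{equation}
Next take $l=k+n$ in \eqref{mono}, multiply by $\phi_k/n^2$ and sum. We have $y^l-y^k=\by^l-\by^k-(b_l-b_k)$, and the terms containing $b_l-b_k$ or $d_l-d_k$ contribute at most $CZ/n$. Hence
\begin{equation}\label{means2}
\ip{\bar{\mathbf t}}{\bar{\mathbf u}}\lesssim0.
\end{equation}

\emph{Step 3: averaging decreases the dissipation.} In the formula for $q_k$, regard $d,u,b,t$ as independent sequences, and set $T_k=T_{k_0}$ for $k<k_0$. Summing over $k\in\mathbb Z$ defines a nonnegative quadratic form $\mathcal Q$ on $\ell^2(\mathbb Z;X\times Y^3)$, of norm at most $C$. By \eqref{slow}, $|\mathcal Q(U\xi')-\mathcal Q(\xi')|\le C\zeta\|\xi'\|^2$ for all $\xi'$. Convexity of $\mathcal Q$ then gives
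\[
\sum\phi_kq_k\simeq\mathcal Q(\xi)\simeq\frac1n\sum_{i=1}^n\mathcal Q(U^i\xi)\ge\mathcal Q(F\xi).
\]
Now $\|(U-I)F\xi\|\le2\|\xi\|/n$, and the sequence $(T_k\bar{\mathbf d}_k)$ is within $Cn\zeta\sqrt Z$ of $\bar{\mathbf t}$. Therefore
\begin{align*}
\mathcal Q(F\xi)&\simeq\|\bar{\mathbf d}\|^2-\tfrac34\|\bar{\mathbf t}\|^2+\|\bar{\mathbf u}-\bar{\mathbf b}+\tfrac12\bar{\mathbf t}\|^2+2\|\bar{\mathbf b}-\tfrac12\bar{\mathbf t}\|^2\\
&=\|\bar{\mathbf d}\|^2+\|\bar{\mathbf u}\|^2+3\|\bar{\mathbf b}\|^2-3\ip{\bar{\mathbf b}}{\bar{\mathbf t}}+2\ip{\bar{\mathbf t}-\bar{\mathbf b}}{\bar{\mathbf u}}-\ip{\bar{\mathbf t}}{\bar{\mathbf u}}.
\end{align*}
By \eqref{means} and \eqref{means2}, this is $\gtrsim\|\bar{\mathbf d}\|^2+\|\bar{\mathbf u}\|^2\gtrsim|\mathcal J|$.
\end{proof}

\begin{lemma}\label{lag}
Let $\omega>0$ and let $\zeta$ be small enough in terms of $\omega,\kappa,\theta$. For $k_0\le M<N$, put $\hat a_N=\max_{M\le k\le N}a_k$ and let $Z$ be as above. Then
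\[
\Big|\sum_{k=M+1}^N(c_k-c_{k-1})h_k\Big|\le\theta\sum_{k=M+1}^Nq_k+\omega(Z+\hat a_N^2).
\]
\end{lemma}
\begin{proof}
Take $W$ as in Lemma \ref{key} for $\omega/4$, and let $\zeta\le1/W$. Define the cutoff
\[
\chi_k=\min\big\{1,\ W^{-1}\operatorname{dist}\big(k,\mathbb Z\setminus(M+W,N-W)\big)\big\},
\]
and split $c_k=\chi_kc_k+(1-\chi_k)c_k$.

By summation by parts, the first part contributes $-\sum\psi_kj_k$, where $\psi_k=\chi_{k-1}\vartheta_{k-1}$. The positive and negative parts of $\psi$ satisfy the hypotheses of Lemma \ref{key}, and $|\psi_k|\le\theta$. So this contribution has modulus at most $\theta\sum q_k+\omega Z/2$.

The increments of $(1-\chi_k)c_k$ are nonzero for at most $4W$ indices in $(M,N]$, and they have modulus at most $C\tau_k/W$. By \eqref{size} and Cauchy--Schwarz, they contribute at most
\[
CW^{-1}\big(\sqrt{WZ}\,\hat a_N+Z\big)\le CW^{-1/2}(Z+\hat a_N^2).
\]
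It remains to take $W$ large.
\end{proof}

Set $A_N=\sum_{k=1}^N\sqrt{\be_k}$ and $B_N=\sum_{k=1}^N(\varepsilon_k+\delta_k+\be_k)$. For the sharper rates we use the standard qualification condition
\begin{equation}\label{CQ}
0\in\operatorname{int}(\dom g^*-K\dom f).
\end{equation}
It holds whenever $g^*$ is finite everywhere, as in the TV-L$_1$ model of \cite{FHC}. It does not require $\dom g$ to be bounded.

\begin{lemma}\label{global}
If $\zeta$ is small enough in terms of $\kappa$ and $\theta$, there is $M\ge k_0$ such that for all $N>M$
\begin{equation}\label{bound}
a_N^2+\sum_{k=M+1}^N(G_k^*+q_k)\le C'(1+A_N^2+B_N).
\end{equation}
If \eqref{CQ} holds and $\be_k\to0$, then $A_N^2$ may be replaced by $A_N$.
\end{lemma}
\begin{proof}
Let $0<\omega\le1/16$, and take $M$ with $\sum_{k>M}|\rho_k-\rho_{k-1}|\le\omega$. Sum \eqref{step} at $(x^*,y^*)$ over $M<k\le N$. By Lemma \ref{lag} and \eqref{coercive},
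\[
\tfrac14a_N^2+\sum G_k^*+(\tfrac12-\theta)\sum q_k\le V_M+(\omega+C\zeta)Z+\tfrac18\hat a_N^2+C'A_N\hat a_N.
\]
Also $Z\le C\sum q_k+C'(1+B_N)$ by \eqref{coercive}. Choose $\omega$ and then $\zeta$ so small that the resulting coefficient of $\sum q_k$ on the right is at most $\gamma:=\frac12(\frac12-\theta)$. These choices depend only on $\kappa$ and $\theta$. We get
\begin{equation}\label{almost}
\tfrac14a_N^2+\sum(G_k^*+\gamma q_k)\le C'(1+B_N)+\tfrac18\hat a_N^2+C'A_N\hat a_N.
\end{equation}
The right-hand side is nondecreasing in $N$, and we may assume $C'\ge a_M^2$. So it also bounds $\hat a_N^2/4$. Thus $\hat a_N^2\le C'(1+A_N^2+B_N)$, and \eqref{bound} follows from \eqref{almost}.

Now assume \eqref{CQ} and $\be_k\to0$. Apply Lemma \ref{classical}(ii) to $\mathcal F(x,t)=\{w:f(x)+g^*(Kx+w)\le t\}$. It gives $r>0$ such that every $w$ with $\|w\|\le r$ admits an $x$ with $\|x\|\le C'$ and $f(x)+g^*(Kx+w)\le C'$. Choose $w$ with $\ip w{y^k}=r\|y^k\|$, and call the corresponding point $\tilde x^k$. The Fenchel--Young inequality gives
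\[
L(\tilde x^k,y^k)\le C'-r\|y^k\|.
\]
Put $\beta_k=\sqrt{2\tau_k\be_k}/(r\rho_k\lambda_k)$, and enlarge $M$ so that $\beta_k\le1/2$ for $k>M$. Use \eqref{step} with $y=y^*$ and $x=x^*+\beta_k(\tilde x^k-x^*)$. By convexity,
\[
G_k(x,y^*)\ge\tfrac12G_k^*+\sqrt{2\tau_k\be_k}\,\|y^k\|-C'\sqrt{\be_k}.
\]
On the other side of \eqref{step},
\begin{align*}
\sqrt{2\tau_k\be_k}\,\|\by^k-y^*\|&\le\sqrt{2\tau_k\be_k}\,\|y^k\|+C'\sqrt{\be_k}+C\zeta\Omega_k,\\
\rho_k\ip{d_k}{x-x^*}&\le\zeta\Omega_k+C'\be_k.
\end{align*}
The terms in $\|y^k\|$ cancel. Hence \eqref{almost} holds with $G_k^*/2$ in place of $G_k^*$ and $A_N$ in place of $A_N\hat a_N$. We conclude as before.
\end{proof}

\begin{theorem}\label{main}
For every $\kappa<4/3$ and $\theta<1/2$ there is $\eta=\eta(\kappa,\theta)>0$ with the following property. Suppose that the step sizes satisfy $\mathrm S(\kappa,\theta,\eta)$ and that
\begin{equation}\label{errors}
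\sum_k\big(\varepsilon_k+\delta_k+\sqrt{\be_k}\big)<\infty.
\end{equation}
Then the sequences $(x^k,y^k)$ and $(x^k,\by^k)$ of Algorithm 1, and hence their averages, converge weakly to one and the same saddle point of \eqref{P}.
\end{theorem}
\begin{proof}
Fix $\zeta$ as in Lemma \ref{global}, and then $\eta$ so that \eqref{slow} holds. By \eqref{bound} and \eqref{coercive}, $\{a_k\}$ is bounded and $\sum\Omega_k<\infty$. By \eqref{size}, the sequences $d_k,u_k,b_k,s_k,h_k$ tend to zero. By \eqref{j}, $\sum|h_k-h_{k-1}|<\infty$. Since $\{c_k\}$ is bounded, summation by parts shows that $\sum(c_k-c_{k-1})h_k$ converges.

Thus \eqref{step} at $(x^*,y^*)$ bounds $V_k-V_{k-1}$ from above by the terms of a convergent series. As $V_k\ge0$, the sequence $V_k$ converges, and therefore so does $a_k$. This holds for every saddle point.

For fixed $(x,y)\in\dom f\times\dom g$, inequalities \eqref{X} with $\mu=1$ and \eqref{Y} with $\nu=0$ give
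\[
\limsup_k\big(L(x^k,y)-L(x,\by^k)\big)\le0.
\]
The expression in parentheses is convex and l.s.c.\ in $(x^k,\by^k)$, hence weakly l.s.c. So every weak sequential cluster point is a saddle point. Lemma \ref{classical}(i) and $b_k\to0$ finish the proof.
\end{proof}

By Remark \ref{classes}(a), this theorem contains \cite[Theorem 3.1]{FHC}, which also requires $\sum\sqrt{\varepsilon_k}<\infty$ for the predictor. We turn to rates for $\hat x^N=\frac1N\sum_{k=1}^Nx^k$ and $\hat y^N=\frac1N\sum_{k=1}^Ny^k$.

\begin{theorem}\label{rates}
Let the step sizes be as in Theorem \ref{main}, and put $\mathcal G_N=L(\hat x^N,y^*)-L(x^*,\hat y^N)$.
\begin{enumerate}
\item[(i)] For arbitrary tolerances, $\mathcal G_N\le C'(1+A_N^2+B_N)/N$.
\item[(ii)] If \eqref{CQ} holds and $\be_k\to0$, then $\mathcal G_N\le C'(1+A_N+B_N)/N$. In particular, if \eqref{CQ} holds and all tolerances are $O(k^{-2\alpha-1})$, then
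\[
\mathcal G_N=\begin{cases}O(1/N),&\alpha>1/2,\\O(\ln N/N),&\alpha=1/2,\\O(N^{-\alpha-1/2}),&-1/2<\alpha<1/2.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Both summands of $G_k^*$ are nonnegative, so
\[
G_k^*\ge\min\{\tau_k,\rho_k\lambda_k\}\big(L(x^k,y^*)-L(x^*,y^k)\big).
\]
The first $M$ of these gaps are finite. Jensen's inequality and Lemma \ref{global} give both bounds. In the three listed cases, $A_N+B_N$ is $O(1)$, $O(\ln N)$ and $O(N^{1/2-\alpha})$, respectively.
\end{proof}

Part (i) recovers the rates of \cite[Theorem 3.2]{FHC}, which are $O(1/N)$ for $\alpha>1/2$, $O(\ln^2N/N)$ for $\alpha=1/2$, and $O(N^{-2\alpha})$ for $0<\alpha<1/2$. Part (ii) improves the last two and also covers errors that are not summable.

\section{Sharpness examples}\label{sec:ex}

Throughout this section $A=R=S=I$, unless another coupling is written explicitly. We write $\iota$ for indicator functions and $\Rot(t)$ for the plane rotation through the angle $t$. Other symbols introduced here are local to this section. For $L(x,y)=\sigma xy$ on $\R\times\R$ with $P=S=1$, one exact iteration multiplies $(x,\by)$ by
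\[
M_\sigma(\tau,\lambda)=\begin{pmatrix}1-\tau\lambda\sigma^2&-\lambda\sigma\\\tau\sigma(1-\tau\lambda\sigma^2)&1-\tau\lambda\sigma^2\end{pmatrix}.
\]

\subsection{The product and the increments}

If $\tau\lambda=4/3$, then $M_1(\tau,\lambda)$ has the eigenvalue $-1$. So Theorem \ref{main} fails for $\kappa\ge4/3$, even with constant steps. This is the example used in \cite{LY,BUG}.

Condition (S3) cannot be deleted when $\kappa>1$. Indeed, $M_1(\sqrt\kappa,\sqrt\kappa)$ maps $(0,1)$ to a vector of length greater than $1$. Choose $t>0$ such that $\Rot(t)$ turns this vector back to the direction of $(0,1)$. Since $M_1(t/n,t/n)^n\to\Rot(t)$, the matrix $M_1(t/n,t/n)^nM_1(\sqrt\kappa,\sqrt\kappa)$ has spectral radius greater than $1$ for large $n$. Repeating these steps gives divergence with $\tau_k=\lambda_k$ and zero lag.

\subsection{The lag}

\begin{theorem}\label{sharp}
Let $\kappa>0$ and $\theta>1/2$. There are a problem \eqref{P} on $X=Y=\R^3$ with a saddle point, and step sizes satisfying $\mathrm S(\kappa,\theta,\eta)$ for every $\eta>0$, for which Algorithm 1 with zero errors has an unbounded trajectory. If $\theta>\pi/4$, the step sizes can in addition be chosen to converge to a common positive limit.
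\end{theorem}
\begin{proof}
We build slowly varying blocks of steps that destabilize linear problems. We then place these problems at different scales of a single convex function. Throughout, $\rho_k=1$.

\emph{Step 1: unstable blocks.} Choose smooth, even, $\pi$-periodic functions $\ell>0$ and $c$ with
\begin{equation}\label{profile}
\ell^2<\min\{\kappa,1\},\quad|c|<\theta\ell,\quad c(\pi/4)=0,\quad\beta:=\int_0^\pi\big(c(t)\cos2t-\tfrac12\ell(t)\big)\,dt>0.
\end{equation}
For example, take $c=\theta'\ell\cos2t$ with $1/2<\theta'<\theta$ and $\ell$ concentrated near $\pi\mathbb Z$. If $\theta>\pi/4$, take instead $\ell$ constant and $c$ close in $L^1$ to $\theta\ell\operatorname{sign}\cos2t$. Put $\tau_*=\ell(\pi/4)$.

Let $\Theta'=\ell(\Theta)$ with $\Theta(0)=\pi/4$. For large $n$, put $\sigma=\frac1n\int_0^\pi dt/\ell(t)$ and $t_k=\Theta(k\sigma)$, so that $t_n=t_0+\pi$. Define a block of $n$ steps by
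\[
\lambda_k=(t_k-t_{k-1})/\sigma,\qquad\tau_k=\lambda_k+c(t_k)-c(t_{k-1}).
\]
Both equal $\ell(t_k)+O(\sigma)$. The lag $c(t_k)$ starts and ends at $0$, and (S1) and (S2) hold. Taylor expansion gives
\[
M_\sigma(\tau_k,\lambda_k)=\Rot(t_k-t_{k-1})+\sigma(t_k-t_{k-1})D(t_k)+O(\sigma^3),\qquad
D=\begin{pmatrix}-\ell/2&0\\c'&-\ell/2\end{pmatrix}.
\]
Multiply on the left by $\Rot(-t_k)$ and on the right by $\Rot(t_{k-1})$, and take the product over the block. The block matrix is then seen to be conjugate to $-(I+\sigma B+O(\sigma^2))$, where
\[
B=\int_0^\pi\left[c'(t)\begin{pmatrix}\sin t\cos t&-\sin^2t\\\cos^2t&-\sin t\cos t\end{pmatrix}-\frac{\ell(t)}2I\right]dt.
\]
Since $c'$ is odd, $B$ is diagonal. Integration by parts gives $B_{22}=\beta>0$. So the block matrix has spectral radius greater than $1$ for large $n$. Fix such blocks $\mathcal W_j$, $j\ge1$, with $\sigma_j\in(0,1)$ tending to $0$.

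\emph{Step 2: linear models.} Let $\mathbf e=(0,1)\in\R^2$ and $z=(p,y)\in\R^2\times\R$. Consider the iteration
\begin{equation}\label{model}
p^++\lambda Qp^+=p-\lambda(y+\tau p_2)\mathbf e,\qquad y^+=y+\tau p_2^+,
\end{equation}
with $Q=Q_j=\mu_jv_jv_j^T$ and $v_j=(\sigma_j,-(1-\sigma_j^2)^{1/2})$. Write it as $z^+=\mathcal M_j(\tau,\lambda)z$. As $\mu_j\to\infty$, this matrix tends to one that preserves $v_j^\perp\times\R$ and acts there as $M_{\sigma_j}(\tau,\lambda)$. Fix $\mu_j$ so large that the product over $\mathcal W_j$ still has spectral radius greater than $1$.

A \emph{$j$-word} is a finite concatenation of copies of $\mathcal W_j$ and of pairs $(\tau,\tau)$ with $(1-\frac1{2j})\tau_*\le\tau\le\tau_*$. The vectors whose images under all $j$-words form a bounded set make up a proper invariant subspace $\mathcal B$. We claim that $\mathcal B=\{0\}$.

Let $H(p,y)=(Qp+y\mathbf e,-p_2)$, and let $E$ be the orthogonal projection onto the span of $(\mathbf e,0)$. Solving \eqref{model} for $z$ gives
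\[
\mathcal M_j(\tau,\tau)^{-1}=I+\tau H+\frac{\tau^3}{1-\tau^2}EH.
\]
Hence $\mathcal B$ is invariant under $H$ and $EH$. Since $Q_{11}\ne0$, $H$ is invertible, so $\mathcal B$ is invariant under $E$. Therefore $w=(\mathbf e,0)$ lies in $\mathcal B$ or in $\mathcal B^\perp$. But $|\det(w,Hw,H^2w)|=|Q_{11}Q_{12}|\ne0$, and the same holds for $H^T$. So $\mathcal B$ or $\mathcal B^\perp$ is all of $\R^3$, which proves the claim.

Put $\Gamma_j=1+\|\mathcal M_j(\tau_*,\tau_*)^{-1}\|$. By compactness of the unit sphere, there is $N_j\ge1$ such that every nonzero vector is stretched by a factor of at least $4\Gamma_j$ by some $j$-word with at most $N_j$ steps.

\emph{Step 3: the problem.} For radii $R_j\downarrow0$, let $\psi_j$ be the even convex function with $\psi_j(0)=0$ and $\psi_j'(t)=\mu_j\min\{(t-R_{j+1})_+,R_j\}$ for $t\ge0$. For $x=(p,s)\in\R^2\times\R$, define the convex l.s.c.\ function
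\[
f(p,s)=\sum_j\psi_j(\ip{v_j}p)+\frac{\|p\|^4}s\quad\text{if }s\ge1,\qquad f(p,s)=+\infty\quad\text{otherwise}.
\]
Put $r_j=4^{-N_j}R_j$ and $\omega_j=16^{-N_j}/(4\Gamma_j)$. Choose the radii inductively, decreasing so fast that $R_{j+1}\le r_j$ and $\mu_jR_{j+1}+\sum_{i>j}\mu_iR_i+4R_j^3\le\omega_jR_j$. Then
\begin{equation}\label{close}
\|\nabla_pf(p,s)-Q_jp\|\le\omega_jR_j\qquad\text{for }\|p\|\le R_j,\ s\ge1.
\end{equation}
Let $g$ be the indicator function of the second coordinate axis, which we identify with $\R$. Then $L=f(p,s)+p_2y$. Optimality in $s$ forces $p=0$ at a saddle point, and optimality in $p$ then forces $y=0$. So the saddle points are exactly the points with $p=0$, $y=0$ and $s\ge1$.

Starting from $s\ge1$, Algorithm 1 updates $z=(p,\by)$ by \eqref{model}, with $Qp^+$ replaced by $\nabla_pf(p^+,s^+)$. It updates $s$ by
\begin{equation}\label{drift}
s^+=s+\lambda\|p^+\|^4/(s^+)^2.
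\end{equation}
The steps are at most $1$ and $\ip{\nabla_pf}p\ge0$. Hence $\|z^+\|\le4\|z\|$, both here and in the linear models. By \eqref{close}, $\|z^+-\mathcal M_jz\|\le2\omega_jR_j$ whenever $\|z^+\|\le R_j$. This has two consequences.
\begin{enumerate}
\item[(a)] If a step $(\tau_*,\tau_*)$ leads from $\|z\|>r_j$ to $\|z^+\|\le r_j$, then $\|z^+\|\ge r_j/\Gamma_j-2\omega_jR_j\ge r_j/(2\Gamma_j)$.
\item[(b)] If $r_j/(2\Gamma_j)\le\|z\|\le r_j$, then some $j$-word leads to a state of norm greater than $r_j$. Indeed, for the word from Step 2 the linear image has norm at least $2r_j$. The true trajectory stays in the ball of radius $R_j$, so it deviates by at most $4^{N_j}\cdot2\omega_jR_j<r_j$.
\end{enumerate}

\emph{Step 4: the schedule.} A \emph{$j$-round} starts with $\|z\|>r_j$, uses $(\tau_*,\tau_*)$ until $\|z\|\le r_j$, and then applies the word from (b). The first phase ends because $z\to0$ under constant steps, by Theorem \ref{main}. The second phase is available by (a).

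We have $\nabla_pf(p,s)\to0$ as $p\to0$, uniformly in $s\ge1$. So the update of $p$ shows that $\by$ is small whenever $p$ and $p^+$ are both small. Consequently there is $\varrho_j>0$ such that $\max\{\|p\|,\|p^+\|\}\ge\varrho_j$ in the first step of every $j$-round.

Start with $\|z\|>r_1$ and $s=1$. For $j=1,2,\dots$, perform $\lceil\varrho_j^{-4}\rceil$ $j$-rounds. Then $\sum_k\|p^k\|^4=\infty$, and \eqref{drift} forces $s^k\to\infty$.

The resulting step sizes lie in a compact subset of $(0,\infty)$, satisfy (S1) and (S2), and have increments tending to zero. If $\ell$ is constant, they converge to $\tau_*$.
\end{proof}

\subsection{The errors}

Let $X=Y=\R$ and $\tau_k=\lambda_k=1$. For $f=\iota_{\{0\}}$ and $g=0$, the choice $\by^k=\by^{k-1}+\sqrt{2\be_k}$ is admissible. For $f=\iota_{[0,1]}$ and $g=\iota_{\{0\}}$, every sequence in $[0,1]$ with $|x^k-x^{k-1}|\le\delta_k$ is admissible. So the conditions on $\be_k$ and $\delta_k$ in \eqref{errors} are necessary.

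Finally, let $|\alpha|<1/2$, $f=\iota_{\{0\}}$ and $g(y)=|y|^p/p$ with $p\ge2$. Then \eqref{CQ} holds. Take $x^k=0$ and $\by^k=(k+1)^{-\beta}$, where $\beta=(\alpha+\frac12)/(p-1)$. The corrector objective is $1$-strongly convex, and its derivative at $\by^k$ is $O(k^{-\alpha-1/2})$. So this sequence is admissible with $\be_k=O(k^{-2\alpha-1})$. The exact predictor satisfies $y^k\ge\by^{k-1}/2$, whence
\[
\mathcal G_N=g(\hat y^N)\ge p^{-1}2^{-p}N^{-p\beta}.
\]
Since $p\beta\to\alpha+\frac12$ as $p\to\infty$, the exponent in Theorem \ref{rates}(ii) cannot be increased.

\section{Conclusions}\label{sec:con}

For slowly varying step sizes, the inexact primal-dual method with correction step converges throughout the region $\kappa<4/3$, $\theta<1/2$. It can diverge when $\kappa\ge4/3$ or $\theta>1/2$. Neither monotonicity nor bounded variation is needed, and the $O(1/N)$ ergodic rate is preserved.

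Three questions remain open. The boundary case $\theta=1/2$ is not decided. For the narrower class of convergent step sizes, our results only place the optimal lag between $1/2$ and $\pi/4$. Finally, the value of $\eta(\kappa,\theta)$ given by the proof is very small. This is immaterial when the increments tend to zero, but a realistic value would be useful for adaptive rules.

\end{document}
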